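\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\hg}{\widehat\gamma}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}

\title{Double Robustness of Approximate Gaussian Process Posteriors for Average Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Double robust Bayesian inference on the average treatment effect is justified for exact posteriors, but with binary outcomes it is computed from a Gaussian approximation. We determine which of the standard approximations keep the guarantee. We study the procedure of Breunig, Liu and Yu, with pilot estimators from an auxiliary sample and nonrandom hyperparameters. Take their rescaled squared exponential prior and their condition $\sqrt{s_ms_\pi}>p/2$ on the smoothness of the conditional mean and the propensity score, and let the $p$ covariates have a density bounded above and below. For an approximation of order $r$, a notion defined here, the Bernstein--von Mises theorem holds if $s_m>p/(4r-2)$. If $s_m<p/(4r-2)$, coverage tends to zero on an open set of conditional means. The Laplace approximation has $r=1$ and expectation propagation has $r=3$. For the Laplace approximation we find the exact leading bias. Gaussian variational Bayes has no such threshold, and it is valid for general Gaussian priors under conditions that impose no contraction rate. In the squared exponential setting with $p/4<s_m\le p/2$, variational Bayes and expectation propagation are valid even without the posterior correction.
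\end{abstract}

\noindent{\footnotesize\textsc{Keywords:} Average treatment effects, double robustness, Bernstein--von Mises theorem, Laplace approximation, expectation propagation, variational Bayes.}

\section{Introduction}

This paper asks whether double robust Bayesian inference on the average treatment effect (ATE) survives the approximations that are used to compute it. Our starting point is Breunig, Liu and Yu (2025), henceforth BLY. They place a Gaussian process prior on the log-odds of a binary outcome, enlarge it in the direction of an estimated Riesz representer as in Ray and van der Vaart (2020), and subtract a correction from each posterior draw. Their Bernstein--von Mises (BvM) theorem requires $\sqrt{s_ms_\pi}>p/2$, where $s_m$ and $s_\pi$ are the H\"older indices of the conditional mean and the propensity score, and $p$ is the number of covariates. The new part of this region is $s_m\le p/2$. The theorem concerns the exact posterior, whereas the draws in their implementation come from the Laplace approximation.

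We show that in this new part of the region the choice of approximation decides whether inference is valid. The table summarizes our results for the prior and smoothness conditions of BLY, with a fixed adjustment variance and a covariate density bounded above and below (Assumptions \ref{a:id} and \ref{a:se}).

\begin{center}\small
\begin{tabular}{lcc}\toprule
Approximation & BvM theorem holds & Coverage can tend to zero\\\midrule
Laplace & $s_m\ge p/2$ & $s_m<p/2$\\
Expectation propagation (EP) & $s_m>p/10$ & $s_m<p/10$\\
Gauss--Hermite scheme, $r$ nodes & $s_m>p/(4r-2)$ & $s_m<p/(4r-2)$\\
Gaussian variational Bayes (VB) & all $s_m>0$ & never\\\bottomrule
\end{tabular}
\end{center}

Thus the Laplace approximation fails throughout the range for which the posterior correction was introduced, apart from its endpoint. It fails at every data generating process for which one explicit integral is nonzero. These include randomized experiments with no treatment effect, where the credible interval then excludes zero with probability tending to one. VB keeps double robustness in full. When $p/4<s_m\le p/2$, VB and EP do not need the posterior correction at all.

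The mechanism is simple. The center of the corrected posterior is determined by a weighted average of the posterior means of the outcome probabilities. The Laplace approximation solves the relevant score equation at the mode, but its draws are then passed through the logistic function. This creates a Jensen gap of the size of the local posterior variance at every observation, and the gaps need not cancel. EP reduces the gap to the cube of that variance. VB solves the score equation in expectation, so its gap is zero. The main technical step in turning this into sharp thresholds is a uniform bound on the mean and variance functions of every such approximation under the squared exponential prior.

Existing theory does not give these conclusions. The causal BvM theorems of Ray and van der Vaart (2020), BLY, and Yiu, Fong, Holmes and Rousseau (2023) treat exact posteriors. Wang and Blei (2019) and Dehaene and Barthelm\'e (2018) study VB and EP in fixed dimension. Castillo, L'Huillier, Ray and Travis (2024) obtain variational inference for low-dimensional parameters in sparse linear regression, and Gaudlitz and Wang (2026) justify a Laplace approximation in probabilistic numerics. Closest to our comparison are Katsevich (2023) and Katsevich and Rigollet (2024), who identify the leading error of the Laplace approximation and show that Gaussian VB gives a more accurate mean. Their general bounds are informative when the dimension is of smaller order than $\sqrt n$. Here the effective dimension exceeds $\sqrt n$ whenever $s_m<p/2$, and our proofs do not use closeness to the exact posterior. On the practical side, Kuss and Rasmussen (2005) document the advantage of EP over the Laplace approximation, and van Niekerk and Rue (2024) use a variational step to correct the Laplace mean.

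\section{Setup and Implementation}

\subsection{Setup}

We observe i.i.d.\ vectors $Z_i=(Y_i,D_i,X_i)$, $i=1,\dots,n$, with binary outcome $Y_i$, binary treatment $D_i$ and covariates $X_i\in\R^p$. Put $T_i=(D_i,X_i)$. For a function $f$ of $t=(d,x)$, write $f_i=f(T_i)$, $\bar f(x)=f(1,x)-f(0,x)$ and $\|f\|_2^2=\E_0f(T)^2$. Let
\[
\pi_0(x)=P_0(D=1\mid X=x),\qquad m_0(t)=P_0(Y=1\mid T=t)=\Psi(\eta_0(t)),
\]
where $\Psi(u)=1/(1+e^{-u})$.

\begin{assumption}\label{a:id}
Treatment is unconfounded given $X$, and $\pi_0$ and $m_0$ are bounded away from zero and one.
\end{assumption}

The ATE is then $\tau_0=\E_0\bar m_0(X)$. Its Riesz representer and efficiency bound are
\[
\gamma_0(d,x)=\frac{d}{\pi_0(x)}-\frac{1-d}{1-\pi_0(x)},\qquad V_0=\E_0\big[\{\gamma_0^2m_0(1-m_0)\}(T)\big]+\Var_0\bar m_0(X).
\]
Pilot estimators $\widehat\pi$ and $\widehat m$ with values in $(0,1)$ come from an auxiliary sample. We condition on that sample and treat them as nonrandom sequences. Substituting $\widehat\pi$ for $\pi_0$ gives $\hg$, which satisfies $(2d-1)\hg(d,x)\ge1$. The frequentist double robust estimator is
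\[
\widehat\tau=\frac1n\sum_{i=1}^n\big\{\bar{\widehat m}(X_i)+\hg_i(Y_i-\widehat m_i)\big\}.
\]

The adjusted prior is $m_\eta=\Psi(\eta)$ with $\eta=W+\lambda\hg$. Here $W$ is a centered Gaussian process with kernel $k=k_n$, and $\lambda\sim N(0,\sigma^2)$ is independent of $W$. We keep $\sigma>0$ fixed, which is allowed in Proposition 4.1 of BLY. The prior $\Pi$ of $\eta$ is Gaussian with kernel $k^c(t,t')=k(t,t')+\sigma^2\hg(t)\hg(t')$.

\subsection{Gaussian Approximations, Point Estimators and Credible Sets}\label{s:approx}

Each approximation replaces the $i$th Bernoulli likelihood by a Gaussian factor, called a site:
\begin{equation}\label{e:site}
Q(\mathrm d\eta)\ \propto\ \exp\Big\{\sum_{i=1}^n\big(\nu_i\eta_i-w_i\eta_i^2/2\big)\Big\}\,\Pi(\mathrm d\eta),\qquad w_i\ge0.
\end{equation}
Let $\mu(t)$ and $v(t)$ be the mean and variance of $\eta(t)$ under $Q$, and put $g_i=\nu_i-w_i\mu_i$. Three of the schemes solve
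\begin{equation}\label{e:rule}
g_i=Y_i-\E\,\Psi(\mu_i+\sqrt{v_i}\,G),\qquad w_i=\E\,\Psi'(\mu_i+\sqrt{v_i}\,G),\qquad i=1,\dots,n,
\end{equation}
where the expectation is over a symmetric random variable $G$.
\begin{itemize}
\item The \emph{Laplace approximation} (Williams and Barber, 1998) has $G=0$.
\item \emph{VB} minimizes the Kullback--Leibler divergence $\mathrm{KL}(Q\,\|\,\text{posterior})$ over Gaussian $Q$. It has $G\sim N(0,1)$ (Opper and Archambeau, 2009).
\item The \emph{Gauss--Hermite scheme} takes the $r$-point law that matches the first $2r-1$ moments of $N(0,1)$. For $r=1$ it is the Laplace approximation.
\end{itemize}
The fourth scheme is \emph{EP} (Minka, 2001). It requires that, for each $i$, putting the Bernoulli likelihood back in place of the $i$th site leaves the mean and variance of $\eta_i$ unchanged. Our results hold for any measurable choice among the solutions of a scheme.

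Given $Q$, draw $\eta\sim Q$ and, independently, Bayesian bootstrap weights $(M_{n1},\dots,M_{nn})$ from the Dirichlet$(1,\dots,1)$ law. The corrected draw of BLY is $\check\tau_\eta=\tau_\eta-\widehat b_\eta$, where
\[
\tau_\eta=\sum_{i=1}^nM_{ni}\bar m_\eta(X_i),\qquad
\widehat b_\eta=\frac1n\sum_{i=1}^n\big\{(\bar m_\eta-\bar{\widehat m})(X_i)-\hg_i(m_{\eta,i}-\widehat m_i)\big\}.
\]
The point estimator $\overline\tau$ is the mean of $\check\tau_\eta$ given the data $Z^{(n)}$. The credible interval $\mathcal C_n(\alpha)$ lies between its $\alpha/2$ and $1-\alpha/2$ quantiles. We say that \emph{the BvM theorem holds} if
\begin{equation}\label{e:bvm}
d_{BL}\Big(\mathcal L\big(\sqrt n(\check\tau_\eta-\widehat\tau)\mid Z^{(n)}\big),N(0,V_0)\Big)\to_{P_0}0,
\end{equation}
where $d_{BL}$ is the bounded Lipschitz distance.

\section{Main Theoretical Results}

\subsection{The Order of an Approximation}

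Call a scheme \emph{regular} if, with a constant $C$ that depends neither on $n$ nor on the data,
\begin{equation}\label{e:reg}
|g_i-Y_i+\Psi(\mu_i)|\le C\Psi'(\mu_i)v_i,\qquad \big|\log\{w_i/\Psi'(\mu_i)\}\big|\le Cv_i .
\end{equation}
Define its local defects and their weighted average by
\begin{equation}\label{e:beta}
\delta_i=\E_Q\Psi(\eta_i)-(Y_i-g_i),\qquad \beta_n=\frac1n\sum_{i=1}^n\hg_i\delta_i .
\end{equation}
A regular scheme has \emph{order} $r\ge1$ with \emph{coefficient} $\kappa$ if
\[
|\delta_i-\kappa(\mu_i)v_i^r|\le Cv_i^{r+1/2},
\]
where $\kappa$ is bounded, continuous, odd and not identically zero.

\begin{lemma}\label{l:order}
Suppose $\sup_{n,t}k^c(t,t)<\infty$. Each scheme of Section \ref{s:approx} has a solution and is regular. Moreover:
\begin{enumerate}
\item[(i)] The $r$-node Gauss--Hermite scheme has order $r$ and $\kappa=r!\,\Psi^{(2r)}/(2r)!$. In particular, the Laplace approximation has order one and $\kappa=\Psi''/2$.
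\item[(ii)] EP has order three and $\kappa=\Psi''\Psi'''/6$.
\item[(iii)] VB has $\delta_i=0$ for all $i$.
\end{enumerate}
\end{lemma}

\subsection{Assumptions for Inference}

Let $K=(k(T_i,T_j))_{i,j\le n}$, and let $d_n=\tr\{K(I+K)^{-1}\}$ be the effective dimension of the prior. We take $k$ measurable with a separable reproducing kernel Hilbert space (RKHS), whose norm is $\|\cdot\|_k$.

\begin{assumption}[Pilot estimators]\label{a:pilot}
$\|\hg\|_\infty=O(1)$. Both $\|\hg-\gamma_0\|_2$ and $\|\widehat m-m_0\|_2$ tend to zero, and their product is $o(n^{-1/2})$.
\end{assumption}

\begin{assumption}[Prior]\label{a:prior}
(i) $\sup_{n,t}k(t,t)<\infty$. (ii) $d_n=o_{P_0}(n/\log n)$. (iii) There are functions $h_n$ with $\|h_n\|_k^2=o(n)$ and $\|h_n-\eta_0\|_2\to0$.
\end{assumption}

\emph{Discussion of the assumptions.} Under Assumptions \ref{a:id} and \ref{a:pilot}, $\widehat\tau$ is asymptotically linear with the efficient influence function, so $\sqrt n(\widehat\tau-\tau_0)\Rightarrow N(0,V_0)$; see Chernozhukov et al.\ (2018). Assumption \ref{a:prior} only serves to make $Q$ consistent. It prescribes no contraction rate, and we need no counterpart of the stochastic equicontinuity and prior stability conditions of BLY. Part (ii) holds, for example, for every kernel of rank $o(n/\log n)$.

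\subsection{A Bernstein--von Mises Theorem for Approximate Posteriors}

The first theorem shows that all regular schemes produce the right shape and spread. They differ only in their location.

\begin{theorem}\label{t:general}
Let Assumptions \ref{a:id}--\ref{a:prior} hold. For every regular scheme,
\begin{equation}\label{e:shift}
d_{BL}\Big(\mathcal L\big(\sqrt n(\check\tau_\eta-\widehat\tau-\beta_n)\mid Z^{(n)}\big),N(0,V_0)\Big)\to_{P_0}0 .
\end{equation}
In addition, $\overline\tau=\widehat\tau+\beta_n+o_{P_0}(n^{-1/2})$ and $|\beta_n|\le C(1+d_n)/n$.
\end{theorem}

\begin{corollary}\label{c:cover}
Let Assumptions \ref{a:id}--\ref{a:prior} hold, let the scheme be regular, and fix $\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\sqrt n\beta_n\to_{P_0}0$, then the BvM theorem holds, $\overline\tau$ is efficient, and $P_0(\tau_0\in\mathcal C_n(\alpha))\to1-\alpha$. This is always the case for VB.
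\item[(ii)] If $\sqrt n|\beta_n|\to_{P_0}\infty$, then $P_0(\tau_0\in\mathcal C_n(\alpha))\to0$.
\item[(iii)] The conclusions of (i) always hold for the recentered draws $\check\tau_\eta-\beta_n$.
\end{enumerate}
\end{corollary}

\begin{remark}[Repairing the Laplace approximation]
For the Laplace approximation, $\beta_n=n^{-1}\sum_i\hg_i\{\E_Q\Psi(\eta_i)-\Psi(\mu_i)\}$. This is computable from the fitted means and variances by $n$ one-dimensional integrals. Part (iii) therefore gives both a diagnostic and a repair for existing code.
\end{remark}

\section{Sharp Thresholds for Squared Exponential Priors}

\subsection{Asymptotic Results under Primitive Conditions}

We now take the prior of Section 4.1 of BLY, with independent processes in the two arms:
\begin{equation}\label{e:se}
k\big((d,x),(d',x')\big)=\mathbf 1\{d=d'\}e^{-a_n^2|x-x'|^2},\qquad a_n\asymp n^{\frac1{2s_m+p}}(\log n)^{-\frac{1+p}{2s_m+p}}.
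\end{equation}

\begin{assumption}[H\"older setting]\label{a:se}
The kernel is \eqref{e:se}. The covariates have a density on $[0,1]^p$ that is bounded above and away from zero. We have $m_0(d,\cdot)\in\mathcal C^{s_m}([0,1]^p)$ for $d=0,1$ and $\pi_0\in\mathcal C^{s_\pi}([0,1]^p)$, with $\sqrt{s_ms_\pi}>p/2$. The pilots satisfy
\[
\|\hg-\gamma_0\|_\infty=O\big((n/\log n)^{-s_\pi/(2s_\pi+p)}\big),\qquad \|\widehat m-m_0\|_2=O\big((n/\log n)^{-s_m/(2s_m+p)}\big).
\]
\end{assumption}

These are the conditions of Proposition 4.1 of BLY, with the smoothness of $\pi_0$ made explicit and the density bounds added. No smoothness of the density is required.

\begin{theorem}\label{t:sharp}
Let Assumptions \ref{a:id} and \ref{a:se} hold. Then the conclusions of Corollary \ref{c:cover}(i) hold for VB. For a scheme of order $r$ with coefficient $\kappa$:
\begin{enumerate}
\item[(i)] If $s_m>p/(4r-2)$, the conclusions of Corollary \ref{c:cover}(i) hold.
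\item[(ii)] Suppose $s_m<p/(4r-2)$ and $(2d-1)\kappa(\eta_0(d,x))$ has the same strict sign for all $(d,x)$. Then
\[
|\overline\tau-\tau_0|=n^{-2rs_m/(2s_m+p)+o_{P_0}(1)}\qquad\text{and}\qquad P_0\big(\tau_0\in\mathcal C_n(\alpha)\big)\to0 .
\]
\end{enumerate}
\end{theorem}

The sign condition holds in a uniform neighborhood of $\eta_0(d,x)=(2d-1)u$ whenever $\kappa(u)\ne0$, and it does not restrict $\pi_0$. Hence no scheme of finite order is valid at all smoothness levels, even if both pilots equal the true functions.

For the Laplace approximation we can remove the sign condition and settle the endpoint. Let $J_n$ be $(2\pi)^{-p}$ times the volume of a ball in $\R^p$ of radius $2a_n\sqrt{\log(n/a_n^p)}$. Thus $J_n\asymp a_n^p(\log n)^{p/2}$. Put
\[
\mathfrak b_0=\frac12\int_{[0,1]^p}\left\{\frac{1-2m_0(1,x)}{\pi_0(x)}-\frac{1-2m_0(0,x)}{1-\pi_0(x)}\right\}\mathrm dx .
\]

\begin{theorem}\label{t:laplace}
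Let Assumptions \ref{a:id} and \ref{a:se} hold with $s_m\le p/2$. For the Laplace approximation,
\[
\beta_n=\frac{J_n}{n}\big(\mathfrak b_0+o_{P_0}(1)\big).
\]
Consequently, the BvM theorem holds if $s_m=p/2$. If $s_m<p/2$ and $\mathfrak b_0\neq0$, the coverage of $\mathcal C_n(\alpha)$ tends to zero.
\end{theorem}

For example, consider a randomized experiment with constant $\pi_0\ne1/2$ and $m_0(1,\cdot)=m_0(0,\cdot)$. Then $\tau_0=0$, while $\mathfrak b_0\ne0$ unless $\int m_0(0,x)\,\mathrm dx=1/2$.

\begin{remark}[Connection with frequentist bias formulas]
To leading order, the Laplace defect is $\{1/2-\Psi(\mu_i)\}w_iv_i$, and $w_iv_i$ is the leverage of observation $i$. The same expression appears in the bias reduction of Firth (1993). A bias proportional to the number of fitted parameters divided by $n$ also arises in two-step estimation with many covariates (Cattaneo, Jansson and Ma, 2019). Here it is created by the posterior approximation.
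\end{remark}

\subsection{Inference without the Posterior Correction}

The uncorrected draw $\tau_\eta$ does not use the pilot $\widehat m$. The next result shows that, well beyond the Donsker range, it has the same limit as the corrected draw.

\begin{theorem}\label{t:uncorr}
Let Assumptions \ref{a:id} and \ref{a:se} hold with $p/4<s_m\le p/2$. For every regular scheme, \eqref{e:shift} holds with $\tau_\eta$ in place of $\check\tau_\eta$. In particular, \eqref{e:bvm} holds for the uncorrected draws from VB, from EP, and from every scheme of order $r\ge2$.
\end{theorem}

The proof bounds an own-observation bias of the kind studied by Newey and Robins (2018). For $p/4<s_m<p/2$ and $\mathfrak b_0\ne0$, VB is therefore valid with or without the correction, and the Laplace approximation is invalid with or without it.

\begin{remark}[Scope]
Our results do not contradict the theorems of BLY, which concern the exact posterior. We do not analyze the tuning in their numerical work, which selects hyperparameters by marginal likelihood, lets $\sigma$ shrink with $n$, and reuses the sample. For $r\ge2$ we leave the endpoint $s_m=p/(4r-2)$ open. We do not claim that $p/4$ is sharp in Theorem \ref{t:uncorr}.
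\end{remark}

\appendix

\section{Proofs of Main Results}

Constants $c,C>0$ may change from line to line, and $\lesssim$ denotes an inequality up to such a constant. We use repeatedly that
\begin{equation}\label{e:logit}
|\Psi^{(j)}(u+z)|\le C_j\Psi'(u)e^{|z|}\quad(j\ge1),\qquad |(\log\Psi')'|\le1,\qquad (\log\Psi')''\ge-1/2 .
\end{equation}
Let $K^c$, $\|\cdot\|_c$ and $\Phi(t)=k^c(t,\cdot)$ be the Gram matrix, RKHS norm and feature map of $k^c$. Gaussian conjugacy in \eqref{e:site} gives $\mu=\sum_ig_i\Phi_i$ and
\begin{equation}\label{e:v}
v(t)=\Big\langle\Phi(t),\Big(I+\sum_iw_i\Phi_i\otimes\Phi_i\Big)^{-1}\Phi(t)\Big\rangle
=\sup\Big\{f(t)^2:\|f\|_c^2+\sum_iw_if_i^2\le1\Big\}.
\end{equation}
In particular $v\lesssim1$. We write
\[
\ell_i=w_iv_i,\qquad \xi_i=Y_i-m_{0,i},\qquad e=\mu-\eta_0,\qquad \rho_i=\{\Psi(\mu_i)-m_{0,i}\}^2 .
\]
For a regular scheme, \eqref{e:reg} and \eqref{e:logit} give $w_i\asymp\Psi'(\mu_i)$, $|g_i|\lesssim1$ and $|\delta_i|\lesssim\ell_i$.

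Under Assumption \ref{a:se}, put $a=a_n$ and $\eps=n^{-s_m/(2s_m+p)}$. Both $a^{-s_m}$ and $(a^p/n)^{1/2}$ equal $\eps$ up to logarithmic factors. We write $A_n\lessapprox B_n$ if $P_0(A_n\le n^cB_n)\to1$ for every $c>0$. Lemmas \ref{l:lev}--\ref{l:weyl} are proved in Appendix \ref{s:lemmas}.

\begin{proof}[Proof of Lemma \ref{l:order}]
Suppose $z$ has mean zero and $\E e^{xz}\le e^{Cvx^2}$ for all $x$, where $v\lesssim1$. Taylor's formula, Jensen's inequality and \eqref{e:logit} give
\begin{equation}\label{e:subg}
|\E\Psi(u+z)-\Psi(u)|\lesssim\Psi'(u)v,\qquad \big|\log\{\E\Psi'(u+z)/\Psi'(u)\}\big|\lesssim v .
\end{equation}
Hence the schemes \eqref{e:rule} are regular. Any $(g,w)\in[-1,1]^n\times[0,1/4]^n$ determines $Q$ through $\mu=\sum_ig_i\Phi_i$ and $\nu_i=g_i+w_i\mu_i$. The right sides of \eqref{e:rule} map this set continuously into itself, so Brouwer's theorem gives a solution.

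Part (iii) is immediate. The nodes of the $r$-point law are the zeros of the monic Hermite polynomial of degree $r$, whose squared Gaussian norm is $r!$. Its $2r$th moment therefore falls short of the Gaussian moment by $r!$. Taylor's formula gives (i).

For EP, fix $i$ and drop it from the notation. Let $\tilde v\in(0,C]$ be the variance of $\eta_i$ when site $i$ is deleted, so that $1/v=1/\tilde v+w$. Let $\widetilde\E$ refer to the law of $z=\eta_i-\mu$ when that site is replaced by the likelihood. The negative log density of this law has first and second derivatives
\begin{equation}\label{e:tilt}
z/\tilde v+g-Y+\Psi(\mu+z)\qquad\text{and}\qquad 1/\tilde v+\Psi'(\mu+z).
\end{equation}
The Cram\'er--Rao inequality and the inequality of Brascamp and Lieb (1976) yield
\begin{equation}\label{e:crbl}
\big\{1/\tilde v+\widetilde\E\Psi'(\mu+z)\big\}^{-1}\le\widetilde{\Var}(z)\le\widetilde\E\big[\{1/\tilde v+\Psi'(\mu+z)\}^{-1}\big].
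\end{equation}
So the map with coordinates $Y-\widetilde\E\Psi(\mu+z)$ and $1/\widetilde{\Var}(z)-1/\tilde v$ sends the same compact set continuously into itself. The first expression in \eqref{e:tilt} has mean zero. Hence the fixed points of this map are exactly the solutions of $\widetilde\E z=0$, $\widetilde\E z^2=v$, and an EP solution exists.

At a solution, $\tilde v=v(1+w\tilde v)\lesssim v$. Strong log-concavity gives $\widetilde\E e^{xz}\le e^{\tilde vx^2/2}$. From \eqref{e:crbl},
\[
\widetilde\E\Psi'(\mu+z)/(1+\tilde v/4)\le w\le\widetilde\E\Psi'(\mu+z).
\]
Regularity now follows from \eqref{e:subg}.

To find the order, write the first expression in \eqref{e:tilt} as $z/v+R(z)$. By regularity and Taylor's formula,
\[
R(z)=\Psi(\mu+z)-\widetilde\E\Psi(\mu+z)-wz=\tfrac12\Psi''(\mu)(z^2-v)+O(v^{3/2})
\]
in mean square. Let $x_j$ be $\widetilde\E z^j$ minus the $j$th moment of $N(0,v)$. Then $x_1=x_2=0$, and integration by parts gives
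\[
x_j=(j-1)vx_{j-2}-v\,\widetilde\E[z^{j-1}R(z)],\qquad j\ge3 .
\]
By induction $x_j=O(v^{(j+3)/2})$. In particular $\widetilde\E z^4=3v^2+O(v^{7/2})$, so $x_3=-\Psi''(\mu)v^3+O(v^{7/2})$. Expanding $\Psi$ to degree six,
\[
\delta=-\Psi'''(\mu)x_3/6+O(v^{7/2})=\Psi''(\mu)\Psi'''(\mu)v^3/6+O(v^{7/2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:general}]
By definition, $\sqrt n(\check\tau_\eta-\widehat\tau)=U+U'$, where
\[
U=\frac1{\sqrt n}\sum_i\hg_i\{\Psi(\eta_i)-Y_i\},\qquad U'=\sqrt n\sum_i\Big(M_{ni}-\frac1n\Big)\bar m_\eta(X_i).
\]
We identify $\hg$ with the vector $(\hg_i)$.

\emph{Step 1: the center.} By \eqref{e:beta}, $\E_QU=\sqrt n\beta_n-n^{-1/2}\hg^\top g$. Lemma \ref{l:cons} gives
\[
\sigma^2(\hg^\top g)^2\le g^\top K^cg=\|\mu\|_c^2=o_{P_0}(n).
\]
Thus $\E_QU=\sqrt n\beta_n+o_{P_0}(1)$. Since $U'$ has mean zero, the expansion of $\overline\tau$ follows. The bound on $\beta_n$ follows from $|\delta_i|\lesssim\ell_i$ and Lemma \ref{l:lev}.

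\emph{Step 2: the law of $U$.} Put $\Omega=\mathrm{diag}(w_i)$. The covariance $\Sigma$ of $(\eta_i)$ under $Q$ satisfies
\[
\Omega\Sigma\Omega=\Omega-(K^c+\Omega^{-1})^{-1},\qquad\text{so}\qquad\Sigma\preceq\Omega^{-1}.
\]
Let $U_0=n^{-1/2}\sum_i\hg_iw_i(\eta_i-\mu_i)$. The Gaussian Poincar\'e inequality, \eqref{e:reg} and \eqref{e:logit} give
\[
\Var_Q(U-U_0)\le\frac1n\sum_i\hg_i^2w_i\,\E_Q\Big(\frac{\Psi'(\eta_i)}{w_i}-1\Big)^2\lesssim\frac1n\sum_i\ell_i=o_{P_0}(1).
\]
The variable $U_0$ is centered normal with variance
\[
n^{-1}\hg^\top\Omega\hg-n^{-1}\hg^\top(K^c+\Omega^{-1})^{-1}\hg .
\]
The second term is at most $1/(n\sigma^2)$, because $K^c\succeq\sigma^2\hg\hg^\top$. Also $|w_i-m_{0,i}(1-m_{0,i})|\lesssim v_i+\sqrt{\rho_i}$. By Lemma \ref{l:cons} and Assumption \ref{a:pilot}, the first term converges in probability to $\E_0[\gamma_0^2m_0(1-m_0)]$.

\emph{Step 3: the bootstrap term.} For fixed numbers $x_i$, the variance of $\sqrt n\sum_iM_{ni}x_i$ is at most $n^{-1}\sum_ix_i^2$. By Lemma \ref{l:cons}, replacing $\bar m_\eta$ by $\bar m_0$ in $U'$ changes it by a term whose conditional second moment is $o_{P_0}(1)$. After this replacement, $U'$ is independent of $U$ given the data. Its conditional law converges to $N(0,\Var_0\bar m_0(X))$ by the central limit theorem for the Bayesian bootstrap (Lo, 1987). This proves \eqref{e:shift}.
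\end{proof}

\begin{proof}[Proof of Corollary \ref{c:cover}]
Since $V_0>0$, \eqref{e:shift} shows that the endpoints of $\mathcal C_n(\alpha)$ are
\[
\widehat\tau+\beta_n\pm z_{1-\alpha/2}\sqrt{V_0/n}+o_{P_0}(n^{-1/2}),
\]
where $z_{1-\alpha/2}$ is the normal quantile. All claims follow from Theorem \ref{t:general}, the efficiency of $\widehat\tau$, and Lemma \ref{l:order}(iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
The condition $\sqrt{s_ms_\pi}>p/2$ says that the two pilot rate exponents sum to more than $1/2$. So Assumption \ref{a:pilot} holds. Assumption \ref{a:prior} is verified in Section \ref{s:seprep}. Corollary \ref{c:cover} now gives the claim for VB.

If $s_m>p/2$, then $|\beta_n|\lesssim(1+d_n)/n\lessapprox\eps^2$, so $\sqrt n\beta_n\to_{P_0}0$. If $s_m\le p/2$, Lemma \ref{l:sup} gives $|\beta_n|\lessapprox\eps^{2r}$. Part (i) follows because
\[
\frac{2rs_m}{2s_m+p}>\frac12\quad\Longleftrightarrow\quad s_m>\frac p{4r-2}.
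\]
In (ii), Lemma \ref{l:sup} shows that $\mu\to\eta_0$ uniformly. With probability tending to one, all the numbers $\hg_i\kappa(\mu_i)$ therefore have the same sign and are bounded away from zero. The same lemma gives $\min_iv_i\gtrsim a^p/n$ and $\max_iv_i\to_{P_0}0$. Hence $|\beta_n|\gtrsim(a^p/n)^r$. Thus $|\beta_n|=\eps^{2r}n^{o_{P_0}(1)}$, which dominates $n^{-1/2}$. Apply Theorem \ref{t:general} and Corollary \ref{c:cover}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:laplace}]
Here $w_i=\Psi'(\mu_i)$. Since $\Psi''=\Psi'(1-2\Psi)$,
\[
\beta_n=\frac1{2n}\sum_i\hg_i\{1-2\Psi(\mu_i)\}\ell_i+O\big(\max_iv_i^{3/2}\big).
\]
By Lemma \ref{l:sup}, the remainder is $o_{P_0}(J_n/n)$ and $\hg\{1-2\Psi(\mu)\}$ converges uniformly to the continuous function $\gamma_0(1-2m_0)$. Lemma \ref{l:weyl} gives the expansion. By \eqref{e:se}, $J_n/\sqrt n\asymp(\log n)^{-1/2}$ if $s_m=p/2$, and $J_n/\sqrt n\to\infty$ if $s_m<p/2$. Apply Corollary \ref{c:cover}.
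\end{proof}

\begin{proof}[Proof of Theorem \ref{t:uncorr}]
Neither $Q$, $\beta_n$ nor $\tau_\eta$ depends on $\widehat m$. Replacing $\widehat m$ by $m_0$ changes $\widehat\tau$ by $o_{P_0}(n^{-1/2})$. We may therefore apply Theorem \ref{t:general} with $\widehat m=m_0$, and it suffices to prove $\E_Q|\widehat b_\eta|=o_{P_0}(n^{-1/2})$.

By Lemma \ref{l:sup}, replacing $\hg$ by $\gamma_0$ in $\widehat b_\eta$ changes it in $L^1(Q)$ by $\lessapprox\eps\|\hg-\gamma_0\|_\infty$, which is negligible. Let the subscript $id$ denote evaluation at $(d,X_i)$. What remains is
\[
b=\frac1n\sum_{i,d}c_{id}(m_\eta-m_0)_{id},\qquad c_{id}=(2d-1)\Big(1-\frac{\mathbf 1\{D_i=d\}}{P_0(D=d\mid X_i)}\Big).
\]
We condition on all covariates. The pairs $(c_{i0},c_{i1})$ are then independent, bounded and centered.

\emph{Step 1: a reference matrix.} Work in the span of the $2n$ vectors $\Phi_{id}$. Put
\[
w^0=\Psi'(\eta_0),\qquad \widehat A=I+\sum_iw^0_i\Phi_i\otimes\Phi_i,\qquad A=\E[\widehat A\mid X^{(n)}],\qquad |y|_A=\|A^{-1/2}y\|.
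\]
Overlap, \eqref{e:v} and Lemma \ref{l:sup} give, for all numbers $u_{id}$,
\begin{equation}\label{e:Anorm}
\Big|\sum_{i,d}u_{id}\Phi_{id}\Big|_A^2\lesssim\sum_{i,d}u_{id}^2,\qquad \max_{i,d}|\Phi_{id}|_A^2\lesssim\|v\|_\infty\lessapprox\eps^2 .
\end{equation}
The matrix $A^{-1/2}(\widehat A-A)A^{-1/2}$ is a sum of independent centered matrices. Their norms, and the norm of the sum of their variances, are $\lessapprox\eps^2$. The matrix Bernstein inequality (Tropp, 2012) yields
\begin{equation}\label{e:bern}
\|A^{-1/2}(\widehat A-A)A^{-1/2}\|\lessapprox\eps .
\end{equation}
Since $w_i\asymp1$, the precision matrix in \eqref{e:v} is comparable to $A$. The vector $z=\sum_iz_i$, with $z_i=\sum_dc_{id}w^0_{id}\Phi_{id}$, satisfies $|z|_A\lessapprox\sqrt n\eps$ by a second moment calculation.

\emph{Step 2: the variance of $b$.} By the Gaussian Poincar\'e inequality and \eqref{e:Anorm},
\[
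\Var_Qb\lesssim n^{-2}\Big\{|z|_A^2+\sum_{i,d}(e^2+v)_{id}\Big\}\lessapprox\eps^2/n .
\]

\emph{Step 3: the quadratic part of the mean.} Uniformly in $t$,
\[
\big|\E_Qm_\eta-m_0-w^0e-\tfrac12\Psi''(\eta_0)(e^2+v)\big|\lessapprox\eps^3 .
\]
Use the cells of Section \ref{s:seprep}. Up to a uniform error $O(n^{-2})$, the function $e^2+v$ lies in the span of the pairwise products of cell polynomials, $\hg$ and $\eta_0$. This nonrandom space has dimension $O(B^p)$. The projection of the vector $(c_{id}\Psi''(\eta_{0,id}))$ on its evaluations has squared norm $O_{P_0}(B^p)$. By the Cauchy--Schwarz inequality, the quadratic part contributes $\lessapprox(B^p/n)^{1/2}\eps^2$ to $|\E_Qb|$. As the exponent $\iota$ defining $B$ is arbitrarily small, this is $\lessapprox\eps^3$.

\emph{Step 4: the linear part.} Let $h$ be the approximant to $\eta_0$ from Section \ref{s:seprep}, projected on the span of the $\Phi_{id}$. Put $\Delta=h-\eta_0$, so $\max|\Delta_{id}|\lessapprox\eps$. The linear part of $\E_Qb$ is
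\[
n^{-1}\langle z,\mu-h\rangle+n^{-1}\sum_{i,d}c_{id}w^0_{id}\Delta_{id},
\]
and the second term is $\lessapprox\eps/\sqrt n$ in absolute value. Regularity gives $\max_i|g_i-\xi_i+w_i^0e_i|\lessapprox\eps^2$. Substituting into $\mu=\sum_ig_i\Phi_i$, we obtain
\[
\big|\widehat A(\mu-h)-y\big|_A\lessapprox\sqrt n\eps^2,\qquad y=-h+\sum_i(\xi_i-w^0_i\Delta_i)\Phi_i .
\]
Write $y=\bar y+\sum_iy_i$, where $\bar y$ is its conditional mean and $y_i$ is the centered $i$th summand. Then $|\bar y|_A+|y|_A\lessapprox\sqrt n\eps$. By \eqref{e:bern},
\[
\big|\langle z,\mu-h\rangle-\langle z,A^{-1}y\rangle\big|\lessapprox n\eps^3 .
\]
Split $\langle z,A^{-1}y\rangle$ into three terms.
\begin{itemize}
\item The term $\langle z,A^{-1}\bar y\rangle$ is centered with variance $\lesssim|\bar y|_A^2\lessapprox n\eps^2$.
\item The term $\sum_{i\ne j}\langle z_i,A^{-1}y_j\rangle$ is centered with variance $\lesssim\sum\langle\Phi_{id},A^{-1}\Phi_{jd'}\rangle^2\lessapprox n\eps^2$.
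\item The variables $\langle z_i,A^{-1}y_i\rangle$ are independent and of size $\lessapprox\eps^2$. Their means are of size $\lessapprox\eps^3$, because $\E_0[\xi_i\mid T_i]=0$.
\end{itemize}
Altogether $\E_Q|b|\lessapprox\eps/\sqrt n+\eps^3$. This is $o_{P_0}(n^{-1/2})$ when $s_m>p/4$. The last claim of the theorem follows because $\sqrt n\beta_n\to_{P_0}0$ for VB and, as $p/4>p/6$, for every order $r\ge2$.
\end{proof}

\section{Key Lemmas}\label{s:lemmas}

Throughout this appendix the scheme is regular, Assumption \ref{a:id} holds, and $k^c(t,t)$ is uniformly bounded.

\subsection{General Gaussian Priors}

For a positive semidefinite operator $A$, put $\mathcal F(A)=\tr\{A(I+A)^{-1}\}$.

\begin{lemma}\label{l:lev}
Let $S\subset\{1,\dots,n\}$. If the submatrix $K_S$ satisfies $K_S\preceq A_1+A_2$ with $A_1,A_2\succeq0$, then
\[
\sum_{i\in S}\ell_i\le1+\rank A_1+C\tr A_2 .
\]
In particular, $\sum_{i\le n}\ell_i\lesssim1+d_n$.
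\end{lemma}

\begin{proof}
Deleting the sites outside $S$ increases all variances, so $\sum_S\ell_i\le\mathcal F(\Omega_S^{1/2}K^c_S\Omega_S^{1/2})$. Weyl's inequality gives $\mathcal F(A+A')\le\rank A+\tr A'$. The first claim follows because $w_i\lesssim1$ and $K^c-K$ has rank one. For the second, split the spectrum of $K$ at one.
\end{proof}

Let $p_i(u)=\Psi(u)^{Y_i}\{1-\Psi(u)\}^{1-Y_i}$, and define the $2$-Lipschitz function
\[
\Lambda_i(u)=\log\{p_i(u)/p_i(\eta_{0,i})\}+\tfrac12\{\Psi(u)-m_{0,i}\}^2 .
\]

\begin{lemma}\label{l:basic}
(i) For all real $\Delta_i$,
\[
g_i(e_i-\Delta_i)\le\Lambda_i(\mu_i)-\rho_i/4-\xi_i\Delta_i+C(\Delta_i^2+\ell_i\log n+1/n).
\]
(ii) Let weights $\chi_i\in[0,1]$ and a subspace $\mathcal V\subset\R^n$ of dimension at most $q$, $q\ge1$, depend only on $(T_i)_{i\le n}$. With conditional probability at least $1-n^{-3}$,
\[
\sum_i\chi_i\Lambda_i(u_i)\le Cq\log n\quad\text{for all $u\in\mathcal V$ with }\max_i|u_i|\le n^3 .
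\]
\end{lemma}

\begin{proof}
(i) Write $g_i=Y_i-\Psi(\mu_i)+\zeta_i$. Concavity of $\log p_i$ gives $\{Y_i-\Psi(\mu_i)\}e_i\le\Lambda_i(\mu_i)-\rho_i/2$. By \eqref{e:reg}, treating $|\mu_i|\le2\log n$ and $|\mu_i|>2\log n$ separately, $|\zeta_ie_i|\lesssim\ell_i\log n+1/n$. Finally,
\[
-g_i\Delta_i\le-\xi_i\Delta_i+\rho_i/4+\zeta_i^2+2\Delta_i^2,\qquad\zeta_i^2\lesssim\ell_i .
\]

(ii) The Hellinger affinity of Bernoulli laws with means $m$ and $m'$ is at most $1-(m-m')^2/4$. Hence $\E_0[e^{\Lambda_i(u)/2}\mid T_i]\le1$, and by Jensen's inequality the same holds for $\chi_i\Lambda_i(u)$. Apply Markov's inequality and a union bound over a $1/n$-net in the maximum norm, which has at most $(3n^4)^q$ points. The Lipschitz property extends the bound beyond the net.
\end{proof}

For $h$ in the RKHS of $k$, we have $\frac12\|\mu\|_c^2-\frac12\|h\|_k^2\le\langle\mu,\mu-h\rangle_c=\sum_ig_i(\mu_i-h_i)$. Summing part (i) with $\Delta=h-\eta_0$ gives
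\begin{equation}\label{e:energy}
\frac{\|\mu\|_c^2}2+\sum_i\frac{\rho_i}4\le\frac{\|h\|_k^2}2+\sum_i\big\{\Lambda_i(\mu_i)-\xi_i\Delta_i+C\Delta_i^2\big\}+C(1+d_n)\log n .
\end{equation}

\begin{lemma}\label{l:cons}
Under Assumptions \ref{a:id}--\ref{a:prior}, $\|\mu\|_c^2=o_{P_0}(n)$ and, for $d=0,1$,
\[
\frac1n\sum_i\big\{|\Psi(\mu)-m_0|+v+\E_Q(m_\eta-m_0)^2\big\}(d,X_i)\to_{P_0}0 .
\]
\end{lemma}

\begin{proof}
Fix $u\in(0,1)$. Let $\mathcal V$ be spanned by the eigenvectors of $K^c$ with eigenvalue above $u$. Its dimension is at most $2(1+d_n)/u$. The vector $(\mu_i)=K^cg$ has Euclidean norm $O(n^{3/2})$ and lies within $\sqrt u\|\mu\|_c$ of $\mathcal V$. By Lemma \ref{l:basic}(ii),
\[
\sum_i\Lambda_i(\mu_i)\le o_{P_0}(n)+2\sqrt{nu}\,\|\mu\|_c\le o_{P_0}(n)+4nu+\|\mu\|_c^2/4 .
\]
Insert this in \eqref{e:energy} with $h=h_n$. As $u$ is arbitrary, $\|\mu\|_c^2+\sum_i\rho_i=o_{P_0}(n)$. When $\rho_i$ is below a small constant, $w_i\gtrsim1$. Hence $v_i\lesssim\ell_i+\rho_i$ and $\sum_iv_i=o_{P_0}(n)$.

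It remains to pass from the points $T_i$ to the points $(d,X_i)$. By \eqref{e:v}, $v(t)=k^c(t,t)-\langle\Phi(t),H\Phi(t)\rangle$, where $0\preceq H\preceq I$ and $\tr H=\sum_i\ell_i$. So there is a nonrandom $R_n=o(\sqrt n)$ that bounds $\|\mu\|_c$ and the Hilbert--Schmidt norm of $H$ with probability tending to one. Both $|\Psi(\mu)-m_0|$ and $\min(|v|,1)$ are thus bounded Lipschitz transforms of linear functionals, of norm at most $R_n$, of bounded features.

By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), sample means over these classes differ from expectations by $O_{P_0}((1+R_n)/\sqrt n)$ uniformly. This applies both to $(T_i)$ and to $((d,X_i))$. Overlap gives $\E_0f(d,X)\lesssim\E_0f(T)$ for $f\ge0$, which proves the claim for the first two summands. The third is at most a constant times their sum.
\end{proof}

\subsection{The Squared Exponential Prior}\label{s:seprep}

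From now on Assumption \ref{a:se} holds. Put $\varphi(u)=(4/\pi)^{p/4}e^{-2|u|^2}$ and $\varphi_x=\varphi(\cdot-ax)\in L^2(\R^p)$. Then $\langle\varphi_x,\varphi_{x'}\rangle=e^{-a^2|x-x'|^2}$. In each arm, the RKHS consists of the functions $x\mapsto\langle\theta,\varphi_x\rangle$, with norm the smallest possible $\|\theta\|$.

\emph{Approximants.} For $f\in\mathcal C^{s_m}([0,1]^p)$ there is $\theta_f$ with
\begin{equation}\label{e:approx}
\|\theta_f\|_\infty\lesssim1,\qquad\|\theta_f\|^2\lesssim a^p,\qquad\sup_{x\in[0,1]^p}|\langle\theta_f,\varphi_x\rangle-f(x)|\lesssim a^{-s_m};
\end{equation}
compare van der Vaart and van Zanten (2009). To see this, extend $f$ to a compactly supported H\"older function on $\R^p$. Let $\mathcal S$ be convolution with $\varphi/\int\varphi$, take an integer $J>s_m/2$, and set $\theta_f=(\int\varphi)^{-1}\sum_{j=0}^{J-1}(I-\mathcal S)^jf(\cdot/a)$. The error is $(I-\mathcal S)^Jf(\cdot/a)$, up to sign. This operator annihilates polynomials of degree below $2J$, so Taylor's formula gives \eqref{e:approx}. Let $h$ be the resulting approximant to $\eta_0$, formed separately in each arm.

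\emph{Cells.} Fix a small $\iota>0$ and put $L=n^\iota$, $B=\lceil aL\rceil$ and $N=n/B^p$. We take $\iota$ so small that $L^{3p}\eps^2$ is a negative power of $n$. Then $N$ grows polynomially. Divide $[0,1]^p$ into $B^p$ equal cubes. A \emph{cell} is an arm together with a cube, and we identify it with the set $S$ of observations it contains.

Derivatives of $x\mapsto\varphi_x$ of order $j$ have norm $O(a^j)$. Hence, on each cube, $\varphi_x$ is within $n^{-10}$ of an $L^2$-valued polynomial whose degree depends only on $\iota$. Polynomials of at most this degree on one cell are called \emph{cell polynomials}. On each cell, $K_S$ is therefore dominated by a matrix of bounded rank plus a matrix of trace $o(1/n)$, and likewise $K$ with rank $O(B^p)$. By Lemma \ref{l:lev} and its proof,
\begin{equation}\label{e:cell}
\sum_{i\in S}\ell_i\lesssim1\quad\text{for every cell},\qquad d_n\lesssim B^p .
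\end{equation}
As $\iota$ is arbitrary, $d_n\lessapprox a^p$. Together with \eqref{e:approx}, this verifies Assumption \ref{a:prior}.

Apply Bernstein's inequality to the entries of the polynomial Gram matrix of each cell. With probability tending to one, for all cells and cell polynomials $P$,
\begin{equation}\label{e:gram}
|S|\asymp N,\qquad\sum_{i\in S}P(X_i)^2\gtrsim N\|P\|_\infty^2 .
\end{equation}
It follows that at least $cN$ points of the cell have $|P(X_i)|\ge c\|P\|_\infty$. Summing over cells also shows that all row sums of $K$ are $O(n/a^p)$.

The next lemma localizes the energy inequality, in the manner of weighted estimates for elliptic equations.

\begin{lemma}\label{l:comm}
Let $\chi(u)=(1+|u-u_0|^2/L^2)^{-p}$. For at most $n$ points $y_i\in\R^p$ and numbers $|g_i|\le C$, put
\[
\theta=\sum_ig_i\varphi(\cdot-y_i),\qquad\theta^\chi=\sum_i\chi(y_i)g_i\varphi(\cdot-y_i).
\]
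For large $n$, uniformly in these choices and in $\theta_*\in L^2(\R^p)$,
\[
\langle\theta-\theta_*,\theta^\chi\rangle\ge-C\Big(1+\int\chi\theta_*^2\Big).
\]
\end{lemma}

\begin{proof}
We have $\int\chi\lesssim L^p$, $|\partial^j\chi|\lesssim L^{-|j|}\chi$ for each multi-index $j$, and $\chi(y)\lesssim\chi(u)(1+|y-u|)^{2p}$. Expand $\chi(y_i)$ around $u$ with a remainder of order $R$. The function $(y-u)^j\varphi(u-y)$ is a fixed linear combination of derivatives of $\varphi(u-y)$ of order at most $|j|$. Therefore
\begin{equation}\label{e:comm}
|\theta^\chi-\chi\theta|\lesssim L^{-1}\chi\sum_{|j|<R}|\partial^j\theta|+nL^{-R}\chi .
\end{equation}
Choose $R$ with $n^2L^{p-2R}\to0$.

Each derivative of $\theta$ is $O(n)$. Tile $\R^p$ by cubes of side $\varrho=L^{-1/(2R)}$. On each cube $\chi$ is comparable to a constant. Approximate $\theta$ there by its Taylor polynomial with a remainder of order $R'>R$. Equivalence of norms on polynomials gives, for $|j|<R$,
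\[
\int\chi|\partial^j\theta|^2\lesssim\varrho^{-2R}\Big(\int\chi\theta^2+n^2\varrho^{2R'}L^p\Big)\le L\Big(\int\chi\theta^2+1\Big),
\]
provided $R'$ is large enough.

Put $x^2=\int\chi\theta^2$ and $y^2=\int\chi\theta_*^2$. By \eqref{e:comm}, $\int(\theta^\chi-\chi\theta)^2/\chi\le CL^{-1}x^2+o(1)$, which is at most $(x/4+1)^2$ for large $n$. The Cauchy--Schwarz inequality now gives
\[
\langle\theta-\theta_*,\theta^\chi\rangle\ge x^2-xy-(x+y)(x/4+1)\ge-C(1+y^2).\qedhere
\]
\end{proof}

\begin{lemma}\label{l:sup}
If $s_m\le p/2$, then $\|\mu-\eta_0\|_\infty\lessapprox\eps$ and $\|v\|_\infty\lessapprox\eps^2$. With probability tending to one, $\min_iw_i\gtrsim1$ and $\min_iv_i\gtrsim a^p/n$.
\end{lemma}

\begin{proof}
Here $s_\pi>s_m$. So the approximant $h^\gamma$ to $\gamma_0$ from \eqref{e:approx} satisfies $\|\hg-h^\gamma\|_\infty\lessapprox\eps$. Write $\mu=f+\bar\lambda\hg$, with $f=\sum_ig_ik(\cdot,T_i)$ and $\bar\lambda=\sigma^2\hg^\top g$. Since $\|f\|_k\lesssim n$, on each cell $\mu$ is within $O(n^{-9})$ of the span of $\hg$ and the cell polynomials. Lemma \ref{l:basic}(ii) thus applies to $(\mu_i)$ on each cell with $q\lesssim1$.

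\emph{Step 1: a global bound.} Summing over cells gives $\sum_i\Lambda_i(\mu_i)\lesssim B^p\log n$ with probability tending to one. By \eqref{e:energy}, \eqref{e:approx} and \eqref{e:cell}, and because $\iota$ is arbitrary,
\[
\|\mu\|_c^2+\sum_i\rho_i\lessapprox a^p .
\]
Hence $|\mu_i|\le C$ for at least half of the indices. The row sum bound gives $n^{-1}\sum_if_i^2\lesssim a^{-p}g^\top Kg\lessapprox1$. Since $|\bar\lambda|\le|\mu_i|+|f_i|$ for every $i$, we conclude that $|\bar\lambda|\lessapprox1$.

\emph{Step 2: a local bound.} Fix a cell $S_0$, with arm $d$ and center $x_0$. All sums in this step run over arm $d$. Use Lemma \ref{l:comm} with $u_0=ax_0$ and $y_i=aX_i$, and write $\chi_i=\chi(aX_i)$. Put
\[
\Delta=(h-\eta_0)+\bar\lambda(\hg-h^\gamma),\qquad\theta_*=\theta_{\eta_0(d,\cdot)}-\bar\lambda\,\theta_{\gamma_0(d,\cdot)} .
\]
Then $\|\Delta\|_\infty\lessapprox\eps$, $\|\theta_*\|_\infty\lessapprox1$, and $(e-\Delta)(d,x)=\langle\theta-\theta_*,\varphi_x\rangle$. Multiply Lemma \ref{l:basic}(i) by $\chi_i$ and sum. The left side becomes $\langle\theta-\theta_*,\theta^\chi\rangle$, so
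\[
\frac14\sum_i\chi_i\rho_i\le C\Big(1+\int\chi\theta_*^2\Big)+\sum_i\chi_i\big\{\Lambda_i(\mu_i)-\xi_i\Delta_i+C\Delta_i^2+C\ell_i\log n\big\}.
\]
We bound the terms on the right simultaneously for all $S_0$.
\begin{itemize}
\item The integral is $\lessapprox L^p$.
\item We have $\sum_S\max_{i\in S}\chi_i\lesssim L^{2p}$. Apply Lemma \ref{l:basic}(ii) on each cell $S$ with weights $\chi_i/\max_{S}\chi_i$, and take a union bound over the $O(n^2)$ pairs $(S_0,S)$. With \eqref{e:cell}, this bounds the terms in $\Lambda_i$ and $\ell_i$ by $CL^{2p}\log n$.
\item Since $\sum_i\chi_i\lesssim nL^p/a^p$, we have $\sum_i\chi_i\Delta_i^2\lessapprox L^p$.
\item The function $\Delta$ is a combination of two nonrandom functions. Hoeffding's inequality for each gives $|\sum_i\chi_i\xi_i\Delta_i|\lessapprox L^{p/2}$.
\end{itemize}
As $\chi_i\gtrsim1$ on $S_0$, we obtain
\[
\max_{S}\frac1N\sum_{i\in S}\rho_i\lessapprox L^{2p}/N\lessapprox L^{3p}\eps^2 .
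\]

\emph{Step 3: the mean function.} On each cell there is a cell polynomial $P$ with $\sup|e-P|\lessapprox\eps$, uniformly over cells. At least $cN$ points have $|P(X_i)|\ge c\|P\|_\infty$, and $\rho_i\gtrsim\min(e_i^2,1)$. Since $L^{3p}\eps^2$ is a negative power of $n$, Step 2 gives $\|P\|_\infty\lessapprox L^{3p/2}\eps$. As $\iota$ is arbitrary, $\|e\|_\infty\lessapprox\eps$. In particular $\min_iw_i\gtrsim1$ with probability tending to one.

\emph{Step 4: the variance function.} A function admissible in \eqref{e:v} has the form $f'+u\hg$ with $\|f'\|_k\le1$ and $|u|\le\sigma$. Replacing $\hg$ by $h^\gamma$ shows that on each cell it is within $\lessapprox\eps$ of a cell polynomial. Its sum of squares over the cell is $O(1)$. By \eqref{e:gram}, its squared supremum is $\lessapprox1/N+\eps^2$. This proves $\|v\|_\infty\lessapprox\eps^2$. For the lower bound, take a multiple of $k(T_i,\cdot)$ in \eqref{e:v}:
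\[
v_i\ge\Big\{1+\sum_jw_jk(T_i,T_j)^2\Big\}^{-1}\gtrsim a^p/n .\qedhere
\]
\end{proof}

The last lemma shows that leverage is spread evenly over the cube, whatever the covariate density and the propensity score.

\begin{lemma}\label{l:weyl}
If $s_m\le p/2$, then for $d=0,1$ and every continuous $f$ on $[0,1]^p$,
\[
\frac1{J_n}\sum_{i:D_i=d}f(X_i)\ell_i\to_{P_0}\int_{[0,1]^p}f(x)\,\mathrm dx .
\]
\end{lemma}

\begin{proof}
It suffices to show two bounds in arm $d$. Each fixed cube of side $\varrho$ carries leverage at most $(\varrho^p+o(1))J_n$, and the total leverage is at least $(1-o_{P_0}(1))J_n$. The Fourier transform of $e^{-a^2|x|^2}$ is $\widehat k(\omega)=(\sqrt\pi/a)^pe^{-|\omega|^2/(4a^2)}$. Fix $u\in(0,1)$ and put $R_\pm=2a\{(1\pm u)\log(n/a^p)\}^{1/2}$.

\emph{Upper bound.} Periodize the kernel with period $\varrho'=\varrho+a^{-1/2}$. This changes it by $O(e^{-a})$ on the cube. The periodic kernel is
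\[
(\varrho')^{-p}\sum_{\omega\in(2\pi/\varrho')\mathbb Z^p}\widehat k(\omega)e^{\mathrm i\omega\cdot(x-x')}.
\]
There are $(1+o(1))(1+u)^{p/2}\varrho^pJ_n$ frequencies with $|\omega|\le R_+$. The remaining coefficients sum to $o(a^p/n)$, so their Gram matrix has trace $o(a^p)$. Apply Lemma \ref{l:lev} and let $u\downarrow0$.

\emph{Lower bound.} Let $M=\sum_{D_i=d}w_i\varphi_{X_i}\otimes\varphi_{X_i}$. Conditioning on $\lambda$ reduces variances, so the total leverage in the arm is at least $\mathcal F(M)$. By \eqref{e:gram}, $\min_iw_i\gtrsim1$ and the polynomial approximation of $\varphi_x$,
\[
M+E\succeq cn\int_{[0,1]^p}\varphi_x\otimes\varphi_x\,\mathrm dx
\]
with probability tending to one. Here $E\succeq0$ is formed from the Taylor remainders and has trace $o(1)$. Thus $\mathcal F(M)\ge\mathcal F(cn\mathcal K)-o(1)$, where $\mathcal K$ is the integral operator of the kernel on $L^2([0,1]^p)$.

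We finish with Berezin's argument. Let $(\psi_j)$ be an orthonormal eigenbasis of $\mathcal K$. The $j$th eigenvalue is the mean of $\widehat k$ under the probability density $(2\pi)^{-p}|\widehat\psi_j|^2$, and $\sum_j|\widehat\psi_j(\omega)|^2=1$ by Parseval's identity. Jensen's inequality for the concave function $x/(1+x)$ gives
\[
\mathcal F(cn\mathcal K)\ge(2\pi)^{-p}\int\frac{cn\widehat k(\omega)}{1+cn\widehat k(\omega)}\,\mathrm d\omega\ge(1-o(1))(1-u)^{p/2}J_n,
\]
because $n\widehat k\to\infty$ uniformly on $|\omega|\le R_-$. Let $u\downarrow0$.
\end{proof}

\end{document}
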